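# Universally Optimal LDP Channels Under Symmetry: The Privacy Cost of a Permutation Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry simplifies the design of channels under local differential privacy (LDP), but the optimal channel still depends on the task. We ask what privacy budget $\epsilon_G^*$ a single channel needs in order to match the best $\epsilon$-LDP channel in every Bayesian and minimax problem that is invariant under a transitive group $G$ on $m$ symbols. Let $\kappa(G)^2$ be the maximum of $|\mathcal Z|/(1+\log_2|G^{\mathcal Z}|)$ over the invariant partitions $\mathcal Z$, where $G^{\mathcal Z}$ is the group induced on the blocks. We prove that
$$c\,\kappa(G)\,\epsilon\le\sinh(\epsilon_G^*/2)\le C\,\kappa(G)\sqrt{\log m}\;\epsilon$$
for every transitive group and every $\epsilon\le c/\log m$, with absolute constants $c,C>0$. Both bounds are attained up to constants. For the symmetric group, we find $\epsilon_G^*$ exactly for all $m$ and $\epsilon$, and it is less than $2\epsilon$. In contrast, at any fixed $\epsilon$, a primitive group that does not contain the alternating group requires a budget of at least $(\frac12-o(1))\ln m$.

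## I. Introduction

Under local differential privacy (LDP), a data provider passes its data through a random channel before anyone else sees it. The channel is often fixed before the analysis is chosen, and its output may serve several analysts. One would therefore like a channel that is optimal for many tasks at once.

With three or more input symbols, however, no $\epsilon$-LDP channel is optimal for all tasks. Nam, Park, and Lee [1] describe the maximal channels in the Blackwell order by a polytope. They show that tasks invariant under a group $G$ need only a smaller polytope of $G$-invariant channels. The best point of that polytope still varies with the task.

We study how far the budget must be raised before one channel dominates the whole invariant polytope. This is the price paid by a designer who knows the symmetry of a task and nothing else about it.

### A. Related Work

Optimal channels for a given task are studied in [1]–[4], and the complexity of finding them in [5]. The reduction by an arbitrary finite group, which is our starting point, is from [1].

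Universal optimality at an unchanged budget holds for counting queries with monotone losses [6] and fails for most richer classes [7], [8]. The closest quantitative result for LDP is due to Zhang [9]. At an unchanged budget, the largest fraction of the optimal value of information that one channel can guarantee over all tasks is $1/(2^{m-1}-1)$. That work also treats ordered tasks and additive losses. Gonze et al. [10] compare standard LDP protocols in the Blackwell order. We allow no loss of utility and increase the budget instead. To our knowledge, the dependence of this budget on the symmetry group has not been studied.

Our proofs adapt four known ideas:

- the measuring argument of Chermak and Delgado [11];
- posterior matching [12];
- the comparison of noisy observations with erasures [13], [14];
- the complex products of Salem and Zygmund [15].

### B. Our Contributions

1) Theorem 3 bounds the universal budget of every transitive group in terms of $\kappa(G)$. The lower bound holds for all $\epsilon$. The upper bound holds at high privacy, in a range that extends to a constant $\epsilon$ for primitive groups. The two bounds differ by a factor of order $\sqrt{\log m}$.

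2) For the upper bound, we decompose an arbitrary transitive group into layers (Proposition 4) and show that each layer can hide a prescribed bias in independent bits (Lemma 7). This argument does not use the classification of finite simple groups.

3) Theorem 9 gives the exact budget under permutation symmetry, and Corollary 10 gives a dichotomy for primitive groups. Proposition 11 shows that neither the factor $\sqrt{\log m}$ nor the restriction to high privacy can be removed from Theorem 3.

### C. Organization of the Paper

Section II fixes the setting. Section III states and proves the general bounds, and Section IV applies them to specific groups. Section V lists open questions. Two proofs are deferred to the Appendix.

## II. Preliminaries

### A. Notations

The input alphabet $\mathcal X$ has $m\ge2$ elements, and $\log$ has base two. For $\epsilon>0$, put
$$\delta:=e^\epsilon-1,\qquad \tau:=\tanh(\epsilon/2).$$

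A channel is a column-stochastic matrix $Q=(Q_{y,x})$ with a finite output alphabet. It is $\epsilon$-LDP if $Q_{y,x}\le e^\epsilon Q_{y,x'}$ for all $y,x,x'$, and $\mathcal Q_\epsilon$ is the class of such channels. A channel $U$ *dominates* $Q$ if $Q=WU$ for some channel $W$. This is the Blackwell order [16].

The direct sum $\bigoplus_k c_kQ^{(k)}$ draws $k$ with probability $c_k$ and reports it together with the output of $Q^{(k)}$. For $1\le k<m$, the subset selection channel $\mathrm{SS}_{k,\epsilon}$ [4] reports a $k$-subset of $\mathcal X$. Subsets containing the input are $e^\epsilon$ times as likely as the others.

### B. Permutation Groups

Throughout, $G$ is a transitive permutation group on $\mathcal X$. Permutations act on vectors by $(gv)_x=v_{g^{-1}x}$. For a permutation group $H$, we write:

- $\Pi_H:=|H|^{-1}\sum_{h\in H}h$ for the orthogonal projection that averages over orbits;
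- $H_B$ for the pointwise stabilizer of a set $B$;
- $V^H$ for the space of $H$-fixed vectors in a space $V$.

A partition $\mathcal Z$ of $\mathcal X$ is *invariant* if $G$ permutes its blocks. The blocks then have equal size, and $G^{\mathcal Z}$ denotes the permutation group induced on them. The orbits of a normal subgroup form an invariant partition.

The *depth* $D(G)$ is the largest number of steps in a strictly coarsening chain of invariant partitions. We have $D(G)\le\log m$, and $G$ is *primitive* if $D(G)=1$.

**Definition 1.** With the maximum taken over all invariant partitions, including the two trivial ones, let
$$\kappa(G):=\max_{\mathcal Z}\sqrt{\frac{|\mathcal Z|}{1+\log|G^{\mathcal Z}|}}\;\ge 1 .$$

### C. Invariant Decision-Making

Given an action of $G$ on the outputs of $Q$, put $(g\circ Q)_{y,x}=Q_{g^{-1}y,g^{-1}x}$. The channel is *invariant* if, for some such action, $g\circ Q=Q$ for all $g$.

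A real function $R^*$ of channels is a *$G$-objective* if it has three properties:

- $R^*(U)\le R^*(Q)$ whenever $U$ dominates $Q$;
- $R^*(\bigoplus_kc_kQ^{(k)})\le\max_kR^*(Q^{(k)})$;
- $R^*(g\circ Q)=R^*(Q)$ for every $g$ and every output action.

A decision problem with model $P(x|\theta)$ and loss $l(\theta,a)$ is *invariant* if $G$ also acts on parameters and decisions, with $P(gx|g\theta)=P(x|\theta)$ and $l(g\theta,ga)=l(\theta,a)$.

**Proposition 1** ([1, Prop. 3, Thms. 4 and 11]).

1. In an invariant problem, the minimax risk and the optimal Bayesian risk under an invariant prior are $G$-objectives.
2. The infimum of a $G$-objective over $\mathcal Q_\epsilon$ equals its infimum over the invariant maximal members of $\mathcal Q_\epsilon$.
3. If $G$ is transitive on $k$-subsets for every $k$, each such member is Blackwell equivalent to a direct sum $\bigoplus_kc_k\mathrm{SS}_{k,\epsilon}$.

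A *menu* is a finite nonempty $G$-invariant set $\mathcal A\subset\mathbb R^{\mathcal X}$. Its value under $Q$ is
$$\mathrm{val}_{\mathcal A}(Q):=\frac1m\sum_y\max_{u\in\mathcal A}\langle Q_{y,*},u\rangle .$$
This is the optimal expected gain when the input $x$ is uniform and decision $u$ gains $u_x$. Hence $-\mathrm{val}_{\mathcal A}$ is a $G$-objective.

## III. Main Results

### A. The Universal Privacy Budget

**Definition 2.** A channel $U$ is *$(G,\epsilon)$-universal* if
$$R^*(U)\le\inf_{Q\in\mathcal Q_\epsilon}R^*(Q)$$
for every $G$-objective $R^*$. The *universal budget* $\epsilon_G^*=\epsilon_G^*(\epsilon)$ is the infimum of those $\epsilon'$ for which $\mathcal Q_{\epsilon'}$ contains such a channel.

The next proposition, proved in Appendix A, shows that the budget is unchanged if we ask only for Bayesian optimality. It is also unchanged if we ask for exact simulation of all invariant channels.

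**Proposition 2.** A channel that dominates every invariant member of $\mathcal Q_\epsilon$ is universal. Every universal channel $U$ satisfies
$$\mathrm{val}_{\mathcal A}(U)\ge\mathrm{val}_{\mathcal A}(Q)\quad\text{for all menus }\mathcal A\text{ and all }Q\in\mathcal Q_\epsilon. \tag{1}$$
Conversely, if $U\in\mathcal Q_{\epsilon'}$ satisfies (1), then some invariant channel in $\mathcal Q_{\epsilon'}$ dominates every invariant member of $\mathcal Q_\epsilon$.

**Theorem 3.** For every transitive group $G$ and every $\epsilon>0$,
$$\sinh(\epsilon_G^*/2)\ge\tfrac25\,\kappa(G)\tanh(\epsilon/2). \tag{2}$$
If $(e^\epsilon-1)\min\{D(G),\,\kappa(G)\sqrt{\log m}\}\le1/128$, then also
$$\sinh(\epsilon_G^*/2)\le180\,\kappa(G)\sqrt{\log m}\,(e^\epsilon-1). \tag{3}$$

Thus, as $\epsilon\to0$, the overhead $\epsilon_G^*/\epsilon$ lies between constant multiples of $\kappa(G)$ and $\kappa(G)\sqrt{\log m}$.

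*Remark 1.* We always have $\epsilon_G^*\le\ln(1+m\delta)\le\epsilon+\ln m$. Let $U$ replace its input by a uniform symbol with probability $e^{-\epsilon}$. For $Q\in\mathcal Q_\epsilon$, let every column of $\bar Q$ be the average column of $Q$. Then $W=(Q-e^{-\epsilon}\bar Q)/(1-e^{-\epsilon})$ is a channel, and $Q=WU$.

We prove (2) now. The proof of (3) occupies the next two subsections.

*Proof of (2).* Let $U\in\mathcal Q_{\epsilon'}$ be universal. Write its nonzero rows as $q_y(\mathbf 1+\xi_y)$, where $\xi_y$ has mean zero. Then $\sum_yq_y=1$. The entries of $\mathbf 1+\xi_y$ lie in some interval $[a,e^{\epsilon'}a]$, so their variance satisfies
$$\frac1m\|\xi_y\|_2^2\le(e^{\epsilon'}a-1)(1-a)\le\sinh^2(\epsilon'/2). \tag{4}$$

Fix an invariant partition $\mathcal Z$ with $n\ge2$ blocks. Give the blocks independent uniform signs. Let $\chi\in\{\pm1\}^{\mathcal X}$ be the resulting vector and $\bar\chi$ its mean, and consider the menu
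$$\mathcal A=\{\pm g(\chi-\bar\chi\mathbf 1):g\in G\}.$$
The $\epsilon$-LDP channel with rows $(\mathbf 1\pm\tau\chi)/2$ has value at least $\tau(1-\bar\chi^2)$. The expectation of this quantity is $\tau(1-1/n)\ge\tau/2$.

On the other hand,
$$\mathrm{val}_{\mathcal A}(U)=\sum_yq_y\max_{g\in G}\frac{|\langle\xi_y,g\chi\rangle|}{m}.$$
Each maximum ranges over at most $2|G^{\mathcal Z}|$ Rademacher sums. By (4) and Cauchy–Schwarz, each sum has variance at most $\sinh^2(\epsilon'/2)/n$. The sub-Gaussian maximal inequality and (1) give
$$\frac\tau2\le\sinh(\epsilon'/2)\sqrt{\frac{2\ln(2|G^{\mathcal Z}|)}{n}} .$$
Since $1/(2\sqrt{2\ln2})>2/5$, this is the required bound for $\mathcal Z$.

For the one-block partition, it suffices to show $\epsilon'\ge\epsilon$. For the menu of standard basis vectors, $U$ has value at most $e^{\epsilon'}/(e^{\epsilon'}+m-1)$, whereas $\mathrm{SS}_{1,\epsilon}$ has value $e^\epsilon/(e^\epsilon+m-1)$. Now apply (1). ∎

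### B. Decomposing the Group into Mixing Layers

A *$p$-random subset* contains each point independently with probability $p$.

**Definition 3.** A permutation group $M$ on a finite set $\mathcal Z$ is *$p$-mixing* if, for a $p$-random subset $B\subseteq\mathcal Z$ and all $f\in\mathbb R^{\mathcal Z}$,
$$\mathbb E\|f-\Pi_{M_B}f\|_2^2\ge\tfrac12\|f-\Pi_Mf\|_2^2 .$$

In words, a random $M$-translate of $f$ keeps half of its variance after the permutation has been revealed on $B$.

**Proposition 4.** There are invariant partitions $\mathcal Z_0,\dots,\mathcal Z_L$, running from the singletons to $\{\mathcal X\}$, with $L\le D(G)$ and the following property. For each $j<L$, the partition $\mathcal Z_{j+1}$ is obtained by merging the blocks in each orbit of a $p_j$-mixing normal subgroup $M_j$ of $G^{\mathcal Z_j}$. Here $0<p_j\le1/3$, and
$$K^2:=\sum_{j<L}\frac1{p_j}\le24\,\kappa(G)^2\log m. \tag{5}$$

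We need two lemmas. The first applies the measuring argument of [11].

**Lemma 5.** Let $\Gamma$ be a finite irreducible group of linear maps of a real vector space $V$, and let $N$ be a normal subgroup of $\Gamma$. Every subgroup $H\le N$ satisfies
$$\log|H|\le\Big(1-\frac{\dim V^H}{\dim V}\Big)\log|N| .$$

*Proof.* For $H\le N$, put $\phi(H)=\log|H|+\frac{\dim V^H}{\dim V}\log|N|$. Any two subgroups satisfy
$$|H\cap H'|\,|\langle H,H'\rangle|\ge|H||H'|,\qquad V^{H\cap H'}\supseteq V^H+V^{H'},\qquad V^{\langle H,H'\rangle}=V^H\cap V^{H'} .$$
Hence $\phi(H\cap H')+\phi(\langle H,H'\rangle)\ge\phi(H)+\phi(H')$, and the maximizers of $\phi$ are closed under intersection. They are also closed under conjugation by $\Gamma$, so the smallest maximizer $H_0$ is normal in $\Gamma$.

By irreducibility, either $V^{H_0}=0$, or $V^{H_0}=V$ and $H_0$ is trivial. In both cases $\phi(H_0)\le\log|N|$. ∎

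**Lemma 6.** Let $\Gamma$ be a permutation group on $\mathcal Z$, and let $B$ be $p$-random. If some normal subgroup $N$ satisfies $\mathbb E\log|N_B|>\frac12\log|N|$, then $\Gamma$ has a nontrivial $p$-mixing normal subgroup.

*Proof.* Let $M$ maximize
$$\Phi(N):=\mathbb E\log|N_B|-\tfrac12\log|N|$$
over normal subgroups. The maximum is positive, so $M$ is nontrivial.

The symmetric operator $T=\mathbb E\,\Pi_{M_B}$ commutes with $\Gamma$, because $gM_Bg^{-1}=M_{gB}$. It is the identity on the range of $\Pi_M$, and
$$\mathbb E\|f-\Pi_{M_B}f\|_2^2=\langle f,(I-T)f\rangle .$$
It therefore suffices to exclude an eigenvalue $\omega>1/2$ of $T$ on $\ker\Pi_M$.

The corresponding eigenspace in $\ker\Pi_M$ would be $\Gamma$-invariant. Choose an irreducible subspace $V$ of it. Taking traces on $V$ gives $\mathbb E\dim V^{M_B}=\omega\dim V$.

Let $M'$ be the kernel of the action of $M$ on $V$. It is normal in $\Gamma$, and $M'\ne M$ because $V\subseteq\ker\Pi_M$. Lemma 5, applied to the images of $\Gamma$, $M$, and $M_B$ on $V$, yields
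$$\mathbb E\log\frac{|M_B|}{|M'_B|}\le(1-\omega)\log\frac{|M|}{|M'|}<\frac12\log\frac{|M|}{|M'|}.$$
Thus $\Phi(M')>\Phi(M)$, a contradiction. ∎

*Proof of Proposition 4.* Write $n_j=|\mathcal Z_j|$ and $\Gamma_j=G^{\mathcal Z_j}$, and suppose $n_j>1$. The orbits of a nontrivial normal subgroup $N$ of $\Gamma_j$ have a common size $r(N)\ge2$, and $[N:N_B]\le r(N)^{|B|}$. Define
$$b_j:=\max_{1\ne N\trianglelefteq\Gamma_j}\frac{\log|N|}{\log r(N)}\le n_j,\qquad p_j:=\frac{b_j}{3n_j}.$$
The maximizing $N$ satisfies $\mathbb E\log[N:N_B]\le\frac13\log|N|$ for a $p_j$-random set $B$. Lemma 6 then supplies $M_j$, which defines $\mathcal Z_{j+1}$. We have $n_{j+1}\le n_j/2$, and we stop when $n_L=1$.

To prove (5), put
$$\mu_j=1+\log|\Gamma_j|,\qquad \Delta_j=\log(n_j/n_{j+1}).$$
The sequence $\mu_j$ is nonincreasing, with $\mu_j\ge2$ for $j<L$ and $\mu_L=1$. Also $n_j\le\kappa(G)^2\mu_j$ by Definition 1.

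For $j<L$, let $k$ be the first index with $\mu_k\le\mu_j/2$. The kernel of $\Gamma_j\to\Gamma_k$ has order at least $2^{\mu_j/2}$, and its orbits have size at most $n_j/n_k$. Using this kernel in the definition of $b_j$ gives
$$\frac{n_j}{b_j}\le\frac{2n_j}{\mu_j}\log\frac{n_j}{n_k}=\frac{2n_j}{\mu_j}\sum_{l\ge j:\ \mu_l>\mu_j/2}\Delta_l .$$

For fixed $l$, the indices $j\le l$ with $\mu_j<2\mu_l$ form an interval $[a,l]$. On this interval,
$$\sum_{j=a}^l\frac{n_j}{\mu_j}\le\frac{2n_a}{\mu_l}\le\frac{2\kappa(G)^2\mu_a}{\mu_l}\le4\kappa(G)^2 .$$
Exchanging the sums and using $\sum_l\Delta_l=\log m$, we obtain $\sum_jn_j/b_j\le8\kappa(G)^2\log m$. This is (5). ∎

### C. Constructing Universal Channels

A mixing group can turn suitably biased bits into exactly independent ones. The proof is in Appendix B.

**Lemma 7.** Let $M$ be $p$-mixing on $\mathcal Z$, and let $0<\rho\le1/2$. Suppose $d\in\mathbb R^{\mathcal Z}$ satisfies
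$$\Pi_Md=0,\qquad \|d\|_\infty\le\tfrac18\min\{\rho,\sqrt{p\rho}\}. \tag{6}$$
Then there is a random $S\in\{0,1\}^{\mathcal Z}$ with $\mathbb ES=\rho\mathbf 1+d$ such that, for an independent uniform $h\in M$, the coordinates of $hS$ are independent Bernoulli$(\rho)$ variables.

Fix the chain of Proposition 4 and numbers $\rho_j\in(0,1/2]$. On the set $\prod_{j<L}\{0,1\}^{\mathcal Z_j}$, let $\nu$ be the law of independent bits with mean $\rho_j$ in layer $j$. We identify a vector indexed by $\mathcal Z_j$ with a function on $\mathcal X$ that is constant on blocks. Our channels have the form
$$U_{s,x}=\nu(s)\,F\big(s_0(x),\dots,s_{L-1}(x)\big). \tag{7}$$
Here $F$ is affine in each variable, is positive on $\{0,1\}^L$, and satisfies $F(\rho_0,\dots,\rho_{L-1})=1$. Then $U$ is a channel, and it is $\epsilon'$-LDP with $e^{\epsilon'}=\max F/\min F$, the extrema being over $\{0,1\}^L$.

Call $v\in\mathbb R_{>0}^{\mathcal X}$ a *target* if it has mean one and $\max v\le e^\epsilon\min v$.

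**Lemma 8.** Suppose that for every target $v$ there are vectors $d_j$, satisfying (6) for $(M_j,p_j,\rho_j)$, such that
$$F\big(\rho_0+d_0(x),\dots,\rho_{L-1}+d_{L-1}(x)\big)=v_x\quad\text{for all }x. \tag{8}$$
Then the channel (7) dominates every invariant member of $\mathcal Q_\epsilon$.

*Proof.* Write $F(s)$ for the vector $(F(s_0(x),\dots,s_{L-1}(x)))_{x\in\mathcal X}$, so that $F(gs)=gF(s)$. For a target $v$, draw $S_0,\dots,S_{L-1}$ independently using Lemma 7, and call the tuple $S^v$. Since $F$ is affine in each variable, (8) gives $\mathbb EF(S^v)=v$.

We claim that $gS^v$ has law $\nu$ for an independent uniform $g\in G$. Draw $h_j$ independently and uniformly from the preimage of $M_j$ in $G$, and apply $h_0,h_1,\dots$ in this order.

Suppose that, before $h_j$ is applied, the layers below $j$ have their $\nu$-law and are independent of the remaining layers, which are unchanged. Applying $h_j$ preserves that law, even conditionally on $h_j$ and the remaining layers. It gives layer $j$ its $\nu$-law by Lemma 7, and it fixes all higher layers. By induction, $h_{L-1}\cdots h_0S^v$ has law $\nu$. The claim follows because $\nu$ is invariant and $gh_{L-1}\cdots h_0$ is uniform on $G$.

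Now let $Q\in\mathcal Q_\epsilon$ be invariant. Write its nonzero rows as $q_yv^{(y)}$ with targets $v^{(y)}$. Then $q$ is a probability vector, $q_{gy}=q_y$, and $v^{(gy)}=gv^{(y)}$.

Draw $y\sim q$, then $S^{v^{(y)}}$, then a uniform $g$, and put $(\hat S,\hat y)=(gS^{v^{(y)}},gy)$. The marginals of this pair are $\nu$ and $q$, and $\mathbb E[F(\hat S)\mid\hat y]=v^{(\hat y)}$. With $W_{y,s}=\mathbb P(\hat y=y\mid\hat S=s)$, we get
$$(WU)_{y,*}=\mathbb E\big[F(\hat S)\mathbb 1\{\hat y=y\}\big]=q_yv^{(y)}=Q_{y,*}.\qquad∎$$

It remains to choose $F$. The two choices below combine the costs $p_j^{-1/2}$ of the layers in Euclidean norm, which lets us use (5).

*Proof of (3).* Put $\sigma_j=1/(K\sqrt{p_j})$, so that $\sum_j\sigma_j^2=1$. Note that $K\ge\sqrt3$.

For a target $v$, let $v_j$ be its average over the blocks of $\mathcal Z_j$. Then $v_0=v$ and $v_L=\mathbf 1$. All entries of these vectors lie in one interval of length $\delta$, so pointwise
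$$|v_j-1|\le\delta,\qquad|v_j-v_{j+1}|\le\delta .$$
In both cases below, $d_j$ is $v_j-v_{j+1}$ times a function that is constant on the blocks of $\mathcal Z_{j+1}$. Hence $\Pi_{M_j}d_j=0$, and only the norm bound in (6) needs checking.

*Case 1: $K\delta\le1/20$.* Take $\rho_j=1/2$, $A=6K\delta$, and
$$F(t)=1+A\operatorname{Im}\prod_{j<L}\big(1+\mathrm i\sigma_j(2t_j-1)\big).$$
Starting from $P_L=1$, define pointwise, for decreasing $j$,
$$d_j=\frac{v_j-v_{j+1}}{2A\sigma_j\operatorname{Re}P_{j+1}},\qquad P_j=P_{j+1}(1+2\mathrm i\sigma_jd_j).$$
By induction, $|P_j|\ge1$ and $\operatorname{Im}P_j=(v_j-1)/A$. Thus $|\operatorname{Im}P_j|\le1/10$ and $|\operatorname{Re}P_j|\ge0.99$, so the recursion is well defined. Moreover,
$$|d_j|\le\frac{\sqrt{p_j}}{12\cdot0.99}\le\frac18\sqrt{p_j/2}.$$
This gives (6), since $p_j\le1/3$. The identity $\operatorname{Im}P_0=(v-1)/A$ is (8).

On $\{0,1\}^L$, the product defining $F$ has modulus at most $\sqrt e$. Hence $|F-1|\le10K\delta\le1/2$. It follows that $\tanh(\epsilon'/2)\le10K\delta$ and $\sinh(\epsilon'/2)\le12K\delta$.

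*Case 2: $K\delta>1/20$.* By (5), we have $\kappa(G)\sqrt{\log m}\,\delta>1/100$. The hypothesis of the theorem therefore forces $L\delta\le1/128$. Take
$$A=2^{11}K^2\delta^2>5,\qquad\rho=\frac1{4A},\qquad\rho_j=\frac\rho2\Big(\frac1L+\sigma_j^2\Big),$$
so that $\sum_j\rho_j=\rho$. Let
$$F(t)=1+A\Big(1-\prod_{j<L}\frac{1-t_j}{1-\rho_j}\Big).$$
Put $P_j=1-(v_j-1)/A\ge1/2$ and
$$d_j=(1-\rho_j)\frac{v_j-v_{j+1}}{AP_{j+1}} .$$
At $t_j=\rho_j+d_j$, the $j$th factor in $F$ equals $P_j/P_{j+1}$. The product telescopes to $P_0$, which gives (8). Condition (6) follows from $|d_j|\le2\delta/A=8\delta\rho$ and
$$8\delta\rho\le\frac{\rho}{16L}\le\frac{\rho_j}8,\qquad 8\delta\rho=\frac{\sqrt{\rho/2}}{8K}\le\frac{\sqrt{p_j\rho_j}}8 .$$

Since $\prod_j(1-\rho_j)^{-1}\le1+2\rho$, we have $1/2\le F\le1+A$ on $\{0,1\}^L$. Therefore
$$\sinh(\epsilon'/2)\le\tfrac12\sqrt{2(1+A)}\le36K\delta .$$

In both cases $U$ is universal by Lemma 8 and Proposition 2. Finally, (5) and $36\sqrt{24}<180$ give (3). ∎

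*Remark 2.* Post-processing can be applied to each report separately. Hence, if many providers use $U$, the collector can exactly simulate any non-interactive protocol in which they use independent invariant $\epsilon$-LDP channels.

## IV. Applications

### A. Permutation Symmetry and Primitive Groups

The symmetric group is primitive and has order $m!\ge2^{m-1}$, so $\kappa=1$. The following formula shows that it attains the order of the lower bound (2) for $\epsilon\le1$.

**Theorem 9.** Suppose $G$ is transitive on $k$-subsets for every $k$. Then, for all $\epsilon>0$,
$$\epsilon_G^*=\epsilon+\ln\frac{(m-1)e^\epsilon+1}{e^\epsilon+m-1}<2\epsilon .$$
This budget is attained by a direct sum of at most two subset selection channels with consecutive sizes.

*Proof.* Put
$$\alpha=\frac{e^\epsilon}{e^\epsilon+m-1},\qquad\beta=\frac1{(m-1)e^\epsilon+1}.$$
The claimed budget is $\ln(\alpha/\beta)$.

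Let $U\in\mathcal Q_{\epsilon'}$ be universal. Apply (1) to the menu of standard basis vectors with $Q=\mathrm{SS}_{1,\epsilon}$, and to the menu of their negatives with $Q=\mathrm{SS}_{m-1,\epsilon}$. This gives
$$\alpha\le\frac1m\sum_y\max_xU_{y,x}\le\frac{e^{\epsilon'}}m\sum_y\min_xU_{y,x}\le e^{\epsilon'}\beta, \tag{9}$$
which proves the lower bound.

Conversely, let $e^{\epsilon'}=\alpha/\beta\ge e^\epsilon$. For $U=\mathrm{SS}_{k,\epsilon'}$, the two middle terms of (9) both equal $e^{\epsilon'}/(ke^{\epsilon'}+m-k)$. This is at least $\alpha$ for $k=1$ and at most $\alpha$ for $k=m-1$. Hence some direct sum $U$ of at most two consecutive sizes gives equality throughout (9).

Fix $1\le j<m$. If $j$ is at most both sizes, replace the reported set by a uniform $j$-element subset of it. Otherwise, replace it by a uniform $j$-element superset. The new set contains the input with probability $j\alpha$ in the first case and $1-(m-j)\beta$ in the second. Both numbers are at least
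$$\frac{je^\epsilon}{je^\epsilon+m-j},$$
which is the corresponding probability for $\mathrm{SS}_{j,\epsilon}$ and exceeds $j/m$.

We obtain equality by replacing the output, with a suitable probability, by a uniform $j$-subset of $\mathcal X$. A permutation-invariant channel onto $j$-subsets is determined by the probability of containing the input. Thus $U$ dominates every $\mathrm{SS}_{j,\epsilon}$, and hence all their direct sums. By Proposition 1, it is universal. ∎

Among primitive groups of large degree, only the symmetric and alternating groups behave in this way.

**Corollary 10.** Fix $\epsilon>0$, let $G$ be primitive, and let $m\to\infty$.

1. If $G$ contains the alternating group, then $\epsilon_G^*<2\epsilon$. Otherwise, $\epsilon_G^*\ge(\frac12-o(1))\ln m$.
2. If $e^\epsilon-1\le1/128$, then
$$\epsilon_G^*=\ln\max\Big\{1,\frac m{1+\log|G|}\Big\}+O(\log\log m).$$

*Proof.* A primitive group has $D(G)=1$ and $\kappa(G)^2=\max\{1,m/(1+\log|G|)\}$, so the second statement follows from Theorem 3.

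For $m\ge3$, the alternating group is transitive on $k$-subsets for every $k$, and Theorem 9 applies. By Maróti [17], a primitive group of degree $m$ that does not contain the alternating group has order less than $50m^{\sqrt m}$. For such a group $\kappa(G)^2=\Omega(\sqrt m/\log m)$, and (2) completes the proof. ∎

*Remark 3.* The constant $1/2$ is optimal. Let the input be an edge of the complete graph on $n\ge5$ vertices, and let $G$ relabel the vertices. This action is primitive, and $\kappa(G)^2=\Theta(n/\log n)$. In the range of the second statement, $\epsilon_G^*=(\frac12+o(1))\ln m$.

### B. Cyclic and Hierarchical Symmetry

First let $G=\mathbb Z_m$ act on itself, as in the estimation example of [1]. An invariant partition with $n$ blocks carries a group of order $n$. Hence $\kappa(G)^2=m/(1+\log m)$.

Next let $G$ be the automorphism group of the binary tree with leaf set $\{0,1\}^\ell$, so that $m=2^\ell$. Suppose a block of an invariant partition contains two leaves. It is preserved by the stabilizer of each, so it contains every leaf below their last common ancestor. The invariant partitions are therefore the levels of the tree. A level with $n$ nodes carries a group of order $2^{n-1}$, and hence $\kappa(G)=1$.

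Although their values of $\kappa$ are far apart, both families attain the order of the upper bound (3).

**Proposition 11.** For all $\epsilon>0$, the cyclic group satisfies
$$\sinh(\epsilon_G^*/2)\ge\tfrac12\tau\sqrt{m-1},$$
and the binary tree group satisfies
$$\sinh^2(\epsilon_G^*/2)\ge e^{\ell\tau^2/2}-1\ge\tfrac12\tau^2\log m .$$

*Proof.* Let $U\in\mathcal Q_{\epsilon'}$ be universal, with rows $q_y(\mathbf 1+\xi_y)$ as in (4).

For the cyclic group, fix $1\le k<m$, put $u_x=\cos(2\pi kx/m)$, and use the menu $\{\pm gu:g\in G\}$. The $\epsilon$-LDP channel with rows $(\mathbf 1\pm\tau u)/2$ has value at least $\tau/2$. Hence (1) gives
$$\frac\tau2\le\sum_yq_y\Big|\frac1m\sum_x\xi_y(x)e^{2\pi\mathrm ikx/m}\Big| .$$
Square this inequality and sum over $k$. Jensen's inequality, Parseval's identity, and (4) give $(m-1)\tau^2/4\le\sinh^2(\epsilon'/2)$.

For the tree, let $X=(X_1,\dots,X_\ell)$ be a uniform leaf and $Y$ the output of $U$. Fix $j$. The vectors $x\mapsto\mathbb 1\{a(x_{<j})=x_j\}$, with $a$ ranging over all Boolean functions of the prefix, form a menu. Randomized response on $X_j$ has value $(1+\tau)/2$ for this menu.

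By (1), $X_j$ can be guessed from $(Y,X_{<j})$ with at least this probability. The inequalities of Fano and Pinsker give $I(X_j;Y\mid X_{<j})\ge\tau^2/2$ in nats. By the chain rule, Jensen's inequality, and (4),
$$\frac{\ell\tau^2}2\le I(X;Y)\le\sum_yq_y\ln\Big(1+\frac{\|\xi_y\|_2^2}m\Big)\le\ln\big(1+\sinh^2(\epsilon'/2)\big).\qquad∎$$

*Remark 4.* For the tree, Theorem 3 applies when $\delta\sqrt\ell\le1/128$, and then $\epsilon_G^*=\Theta(\epsilon\sqrt{\log m})$. If $\epsilon\le1$ and $\epsilon\sqrt\ell\to\infty$, the exponential lower bound exceeds every constant multiple of the right side of (3). For this family, the range of $\epsilon$ in Theorem 3 is therefore also optimal up to a constant.

## V. Conclusion and Future Directions

At high privacy, the budget needed to serve all $G$-invariant tasks is governed by the orders of the groups that $G$ induces on its invariant partitions. The parameter $\kappa(G)$ determines it within a factor of order $\sqrt{\log m}$. The symmetric group and the tree group both have $\kappa=1$, so no estimate in terms of $\kappa$ and $m$ alone can do better in general. The following questions remain open.

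- *Low Privacy:* For deep groups at constant $\epsilon$, the information required by different layers accumulates, as in Proposition 11. A characterization in this range should involve whole chains of partitions.
- *Intransitive Groups:* Proposition 4 uses the fact that the orbits of a normal subgroup have equal size. An extension may need sampling rates that vary between orbits.
- *Computation:* The post-processing in Lemma 8 comes from a separation argument. We do not know whether it can be carried out in polynomial time from generators of $G$.

## Appendix: Proofs

### A. Proof of Proposition 2

The first statement follows from Proposition 1. The second holds because $-\mathrm{val}_{\mathcal A}$ is a $G$-objective.

For the converse, let $\bar U=\bigoplus_{g\in G}|G|^{-1}(g\circ U)$, using the trivial action on the outputs of $U$. This channel is invariant, is $\epsilon'$-LDP, and has the same menu values as $U$.

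Suppose $\bar U$ does not dominate some invariant $Q\in\mathcal Q_\epsilon$. The matrices $W\bar U$ with the output alphabet of $Q$ form a compact convex $G$-invariant set that does not contain $Q$. The Euclidean projection $Q'$ of $Q$ onto this set is unique, and hence invariant. The rows of $Q-Q'$ therefore form a menu $\mathcal A$, and
$$m\,\mathrm{val}_{\mathcal A}(Q)\ge\langle Q-Q',Q\rangle>\max_W\langle Q-Q',W\bar U\rangle=m\,\mathrm{val}_{\mathcal A}(\bar U).$$
This contradicts (1). ∎

### B. Proof of Lemma 7

Call $S$ *feasible* if its translate by an independent uniform element of $M$ has independent Bernoulli$(\rho)$ coordinates. The vectors $\mathbb ES-\rho\mathbf 1$ with $S$ feasible form a compact convex set.

Put $\eta=\frac12\min\{1,\sqrt{p/\rho}\}$. By (6), every $u\in\mathbb R^{\mathcal Z}$ satisfies
$$\langle d,u\rangle=\langle d,u-\Pi_Mu\rangle\le\frac{\rho\eta}4\|u-\Pi_Mu\|_1 .$$
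By the separation theorem, it suffices to find, for each $u$, a feasible $S$ with
$$\langle\mathbb ES-\rho\mathbf 1,u\rangle\ge\frac{\rho\eta}4\|u-\Pi_Mu\|_1. \tag{10}$$

*Step 1: Constructing the bits.* Identify $\mathcal Z$ with $\{1,\dots,n\}$. Draw $h$ uniformly from $M$ and put $w=hu$. We generate bits $J_1,\dots,J_n$ in order, in the spirit of posterior matching [12].

At step $z$, let $w_z'$ be a conditionally independent copy of $w_z$ given $J_{<z}$. Set
$$a_z=\mathbb E[\operatorname{sgn}(w_z-w_z')\mid w_z,J_{<z}],\qquad \mathbb P(J_z=1\mid h,J_{<z})=\rho(1+\eta a_z).$$
We have $|a_z|\le1$, and $\mathbb E[a_z\mid J_{<z}]=0$ by antisymmetry. Thus the $J_z$ are independent Bernoulli$(\rho)$ variables.

The vector $S=h^{-1}J$ is feasible. Indeed, for an independent uniform $h'\in M$, the element $h'h^{-1}$ is uniform and independent of $J$, and the law of $J$ is invariant.

Let $f_t$ be the indicator vector of $\{z:u_z>t\}$. Then
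$$\mathbb E[(J_z-\rho)w_z]=\frac{\rho\eta}2\,\mathbb E|w_z-w_z'|=\rho\eta\int_{\mathbb R}\mathbb E\operatorname{Var}\big((hf_t)_z\mid J_{<z}\big)\,dt .$$
Further conditioning cannot increase expected variance. Summing over $z$ therefore gives
$$\langle\mathbb ES-\rho\mathbf 1,u\rangle\ge\rho\eta\int_{\mathbb R}\sum_z\mathbb E\operatorname{Var}\big((hf_t)_z\mid J\big)\,dt. \tag{11}$$

*Step 2: Comparison with erasures.* Let $B$ be $p$-random and independent of $(h,J)$. Let $O_z=w_z$ if $z\in B$, and let $O_z$ be an erasure symbol otherwise. Following the idea of [13], [14], we show that every real function $\varphi$ of $h$ satisfies
$$\mathbb E\operatorname{Var}(\varphi\mid J)\ge\mathbb E\operatorname{Var}(\varphi\mid O). \tag{12}$$

Fix $z$, let $\mathcal F=(J_{<z},O_{>z})$, and put $\psi=\mathbb E[\varphi\mid\mathcal F,w_z]$. Conditionally on $\mathcal F$, revealing $O_z$ lowers the expected variance of $\varphi$ by exactly $p\operatorname{Var}(\psi\mid\mathcal F)$.

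The conditional mean of $J_z$ lies in $[\rho/2,3\rho/2]$. Since $\rho\le1/2$, this gives $\operatorname{Var}(J_z\mid\mathcal F)\ge3\rho/8$. Given $\mathcal F$, the variable $a_z$ is a function of $w_z$. Revealing the bit $J_z$ thus lowers the expected variance of $\varphi$ by
$$\frac{\operatorname{Cov}(\varphi,J_z\mid\mathcal F)^2}{\operatorname{Var}(J_z\mid\mathcal F)}=\frac{\rho^2\eta^2\operatorname{Cov}(\psi,a_z\mid\mathcal F)^2}{\operatorname{Var}(J_z\mid\mathcal F)}\le\frac83\rho\eta^2\operatorname{Var}(\psi\mid\mathcal F)\le p\operatorname{Var}(\psi\mid\mathcal F).$$
Hence
$$\mathbb E\operatorname{Var}(\varphi\mid J_{\le z},O_{>z})\ge\mathbb E\operatorname{Var}(\varphi\mid J_{<z},O_{\ge z}).$$
Chaining these inequalities over $z$ proves (12).

*Step 3: Using the mixing property.* The set $B$ and the coset $M_Bh$ determine $O$. Given these two objects, the mean of $hf_t$ is $\Pi_{M_B}hf_t$. By (12) and Definition 3,
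$$\sum_z\mathbb E\operatorname{Var}\big((hf_t)_z\mid J\big)\ge\mathbb E\|hf_t-\Pi_{M_B}hf_t\|_2^2\ge\tfrac12\|f_t-\Pi_Mf_t\|_2^2=\tfrac14\|f_t-\Pi_Mf_t\|_1 .$$
The last equality holds on each orbit because $f_t$ takes values in $\{0,1\}$.

Finally, $u-\Pi_Mu=\int_{\mathbb R}(f_t-\Pi_Mf_t)\,dt$. Substituting the last bound into (11) and using the triangle inequality gives (10). ∎
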